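# Nonparametric Inference for Global Balance in Signed Networks with Any Number of Factions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balance theory predicts that a signed network splits into factions that are friendly within and hostile between. We study inference for the population proportion of edges that contradict the best split into at most $q$ factions. The cases $q=2$ and $q=\infty$ correspond to strong and weak balance. We assume only that the network is sampled from a signed graphon, which may be arbitrarily sparse and heterogeneous. We prove that the optimized sample proportion has error $O(d^{-1/2})$, where $d$ is the expected average degree. The constant depends on neither the graphon nor $q$, and the rate is minimax optimal for $d\ge1$. This gives finite-sample confidence intervals whose upper endpoints remain valid when both the partition and the number of factions are chosen from the data. It also shows that $O(\epsilon^{-2})$ random nodes determine the correlation clustering cost of any $N$-node signed graph within $\epsilon N^2$, with no limit on the number of clusters. The absolute constants are large, and the lower endpoints require solving an NP-hard problem.

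## 1 Introduction

### 1.1 Motivation and Overview

A signed network records which pairs of actors are allies and which are opponents. The central conclusion of balance theory concerns such a network as a whole. A strongly balanced network divides into two factions, with positive edges inside factions and negative edges between them (Cartwright and Harary, 1956). A weakly balanced network divides in the same way into any number of factions (Davis, 1967). Departures from these patterns are commonly measured by the *frustration*, the smallest number of edges that contradict a division (Harary, 1959; Doreian and Mrvar, 1996).

Chen, Wang and Tang (2024) asked how balanced the population behind an observed network is. They introduced a graphon model for signed networks and constructed confidence intervals for the population proportions of the four types of triangles. Their results require a non-degenerate variance, edge probabilities bounded by a multiple of the overall density, and an average degree exceeding $n^{1/3}$ for a network of $n$ nodes.

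Triangles answer this question only in part. In an incomplete network, every triangle can be balanced even though no division into factions fits well. It is therefore natural to infer the frustration itself. The obstacle is overfitting: the observed frustration is a minimum over all partitions of the nodes, and under weak balance even the number of parts is fitted to the data.

In this work, we determine the worst-case order of this overfitting. It is $d^{-1/2}$ as a proportion of the edges, where $d$ is the expected average degree, and it does not grow with the number of factions. No condition on the graphon is needed. Thus global balance can be estimated consistently whenever $d\to\infty$. In contrast, we show that triangle proportions cannot be estimated consistently over the same class when $d=o(\sqrt n)$.

### 1.2 Related Works

Facchetti et al. (2011) and Feng et al. (2022) compared observed networks with balance-free null models. Shang, Zhang and Tang (2026) extended graphon-based inference for triangles to dynamic networks. The two-faction frustration of a signed graphon appears in Zhang (2026). For a fixed number of parts, convergence of optimal partition values along dense graph sequences is due to Borgs et al. (2012).

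The closest results concern node sampling for Max-Cut, which is the two-faction problem with only negative edges. Alon et al. (2003) showed that $O(\epsilon^{-4}\log(1/\epsilon))$ nodes suffice for additive error $\epsilon N^2$. Bender and Krauthgamer (2026), He (2026), and Bei and Wu (2026) recently obtained the optimal $O(\epsilon^{-2})$. The square-root rate for two parts should be credited to them.

With unrestricted $q$, minimizing frustration is correlation clustering (Bansal et al., 2004). For graphs of average degree $\bar d$, Bhaskara et al. (2018) approximated its maximum-agreement value within a factor $1+\epsilon$. They sampled $O(N\log N/(\bar d\epsilon^8))$ nodes with degree-dependent probabilities. Our theorem requires $O(N/(\bar d\epsilon^2))$ uniformly sampled nodes. Its independence of $q$ cannot follow from a theorem about general $q$-label objectives, for which that independence is false (Remark 3.6).

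**Notation.** We write $[q]=\{1,\dots,q\}$ and $[\infty]=\mathbb N$. The letter $C$ denotes an absolute constant that may change between occurrences. The Euclidean norm is $\|\cdot\|$, and $\|M\|_1=\sum_{ij}|M_{ij}|$. Entropy, mutual information and Kullback–Leibler divergence are $H$, $I$ and $\mathrm{KL}$. The variables $\varepsilon_i$ are independent uniform signs.

## 2 Methodology

### 2.1 Graphon Model for Signed Networks

We use the model of Chen et al. (2024) without its scaling restrictions.

**Definition 2.1.** Let $F,G:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $n\ge2$. Draw $X_1,\dots,X_n$ independently from $U[0,1]$. Given these variables, each pair $i<j$ is independently joined with probability $F(X_i,X_j)$. A joined pair is negative with probability $G(X_i,X_j)$ and positive otherwise. The result is a symmetric matrix $A\in\{-1,0,1\}^{n\times n}$ with zero diagonal.

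Both functions may depend on $n$ arbitrarily. We assume throughout that $\rho=\iint F>0$, and put $d=(n-1)\rho$.

### 2.2 Population Parameters for Global Balance and Inference Procedure

Given labels on the nodes, call an edge *frustrated* if it is positive and joins different labels, or negative and joins equal labels. For $q\in\{2,3,\dots,\infty\}$, define
$$
\phi_q=\inf_{f:[0,1]\to[q]}\ \mathrm{pr}\big(\{1,2\}\text{ is frustrated under the labels } f(X_1),f(X_2)\ \big|\ A_{12}\ne0\big),
$$
where $f$ is measurable. Then $\phi_2$ and $\phi_\infty$ are the population distances from strong and weak balance.

Let $m$ be the observed number of edges and $\widehat d=2m/n$. Let $L(\tau)$ count the edges frustrated by a labeling $\tau$. Our estimator is
$$
\widehat\phi_q=L_q/m,\qquad L_q=\min_{\tau\in[q]^n}L(\tau).
$$
For $\alpha\in(0,1)$, our confidence interval is
$$
[\widehat\phi_q-\widehat r,\ \widehat\phi_q+\widehat r\,]\cap[0,1],\qquad \widehat r=C_0\{\log(2/\alpha)/\widehat d\,\}^{1/2}, \tag{1}
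$$
where $C_0$ is an absolute constant. If $m=0$, we set $L(\tau)/m=0$ and $\widehat r=\infty$.

## 3 Theoretical Results

**Theorem 3.1.** There is an absolute constant $C$ such that the following hold for every model in Definition 2.1 and every $\alpha\in(0,1)$.

(a) With probability at least $1-\alpha$, simultaneously for all $q\in\{2,3,\dots,\infty\}$,
$$\phi_q\le\widehat\phi_q+C\{\log(2/\alpha)/d\}^{1/2}.$$

(b) For each $q\in\{2,3,\dots,\infty\}$, with probability at least $1-\alpha$,
$$|\widehat\phi_q-\phi_q|\le C\{\log(2/\alpha)/d\}^{1/2}.$$

The population may contain hubs, infinitely many factions, and many optimal divisions. The next result replaces $d$ by its observed counterpart.

**Corollary 3.2.** For a sufficiently large absolute constant $C_0$, the following hold under every model in Definition 2.1. For each $q$, the interval (1) covers $\phi_q$ with probability at least $1-\alpha$, and its expected length is at most $C\{\log(2/\alpha)/d\}^{1/2}$. Moreover, with probability at least $1-\alpha$,
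$$
\phi_q\le L(\tau)/m+\widehat r\qquad\text{for all } q\ge2\text{ and all }\tau\in[q]^n. \tag{2}
$$

Computing $L_q$ is NP-hard, but (2) does not require it. Any clustering heuristic, with any rule for choosing the number of factions, gives a valid upper confidence bound. This is the direction needed to establish that a population is close to balance.

The rate cannot be improved, even when $F$ is constant and known.

**Theorem 3.3.** Fix $q\in\{2,3,\dots,\infty\}$ and $1\le d\le n-1$, and consider the models with $F\equiv d/(n-1)$. Every estimator of $\phi_q$ has error at least $d^{-1/2}/12$ with probability at least $0.4$ under one of these models. Every interval with coverage at least $3/4$ under all of them has expected length at least $d^{-1/2}/20$ under one of them.

We next compare with the parameters of Chen et al. (2024). Given that three nodes form a triangle, let $w_n$ be the probability that it has an even number of negative edges. Let $w_{n,2}$ be the probability that it has exactly one.

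**Proposition 3.4.** For every $p\in(0,1/2]$, there are two models with edge densities in $[p/2,2p]$ whose laws are within total variation distance $np^2$, but whose values of $w_n$, and of $w_{n,2}$, differ by at least $3/8$.

Thus, when $1\ll d\ll\sqrt n$, global balance is uniformly estimable over all signed graphons and triangle proportions are not.

Our result also applies to a fixed finite population.

**Corollary 3.5.** Let $\Gamma$ be a signed graph with $N$ nodes, $e\ge1$ edges, average degree $\bar d$, and frustration $L_q(\Gamma)$, where $2\le q\le\infty$. Sample $n$ nodes uniformly with replacement, treating repeated nodes as nonadjacent copies. Estimate $L_q(\Gamma)$ by $N^2L_q/\{n(n-1)\}$. For $\epsilon\in(0,1)$, with probability at least $0.99$, the error is

- at most $\epsilon N^2$ if $n\ge C\epsilon^{-2}$;
- at most $\epsilon e$ if $n\ge CN/(\bar d\epsilon^2)$.

**Remark 3.6.** General pairwise objectives do pay for the number of labels. Give each node $i$ an independent uniform vector $\xi_i\in\{\pm1\}^q$. Award $\xi_i(a')+\xi_j(a)$ to a pair $i,j$ labeled $a,a'$. Every population labeling has mean payoff zero. The best mean payoff in the sample is $2\max_a n^{-1}\sum_i\xi_i(a)$, whose expectation has order $(\log q/n)^{1/2}$ for $2\le q\le2^n$.

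## 4 Discussions

The distance of a population from strong or weak balance can be inferred from a single network, with a worst-case precision determined by its average degree. Three limitations remain. First, the constant $C_0$ obtained from the proof is far too large for networks of moderate degree, and we report no numerical studies. Second, optimality is in the worst case over graphons, so shorter intervals may exist for nearly balanced populations. Third, only the upper confidence bounds are shown to be simultaneous in $q$.

---

# Supplemental Material

## A Proof Sketch of the Main Lemma and Theorems

**Doubling the network.** We extend an optimal labeling of $n$ nodes to $2n$ nodes. Each new node joins its most attractive faction, with old nodes counted three times. The loss is bounded by a Rademacher process indexed by partitions. Repeated doubling reaches the population.

**Revealing the maximizing partition.** We reveal the partition that maximizes this process in stages. At each stage, linear statistics concentrate under the conditional law. A chaining argument then weighs the information revealed against the remaining variance.

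**Removing the number of factions.** We give each faction a random binary string. To isolate a node's most attractive faction, we subtract the branches that leave its string. The branch at depth $t$ contains any given neighbor with probability at most $2^{-t}$, while our bounds at depth $t$ lose only powers of $t$.

**Comparison with related work.** Several ingredients are adapted from elsewhere.

- The staged decomposition is related to correlation rounding (Raghavendra and Tan, 2012) and to the decompositions of Austin (2020) and Eldan (2020).
- We use the convex-envelope view of entropy inequalities (Nair, 2014) and their dual form (Carlen and Cordero-Erausquin, 2009).
- Chaining with mutual information is due to Asadi et al. (2018), and the mixture argument follows de la Peña et al. (2004).
- The spectral splitting follows the usual treatment of ellipsoids (Talagrand, 2014), and the random strings recall the hashing of Charikar et al. (2002).

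Using the vector contraction inequality of Maurer (2016) in place of our main lemma would lose a factor $\sqrt{\log q}$.

## B Proof of the Main Lemma

### B.1 The Main Lemma

**Lemma B.1.** Let $M\in[-1,1]^{n\times N}$. For a partition $\mathcal P$ of $[N]$, put
$$\psi_i(\mathcal P)=\max\Big\{0,\ \max_{B\in\mathcal P}\sum_{j\in B}M_{ij}\Big\}.$$
Then, with the maximum taken over all partitions,
$$\mathbb E\max_{\mathcal P}\sum_{i=1}^n\varepsilon_i\psi_i(\mathcal P)\le C\sqrt{N\|M\|_1}.$$

The left side is at most $\|M\|_1$, so we may assume $\|M\|_1>N$. Put $b=2\|M\|_1/N>2$. Split each column into columns with disjoint supports and absolute sums at most $b$, all but one of which have absolute sum at least $b-1\ge b/2$. This gives at most $2N$ columns. Every old partition induces a new one with the same block sums.

It therefore suffices to prove the bound $CN\sqrt b$ under the assumption
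$$\sum_i|M_{ij}|\le b\quad\text{for every }j. \tag{3}$$
We assume (3) for the rest of this section.

### B.2 Notation and Preliminary Lemmas

Let $M_i\in\mathbb R^N$ be row $i$, and let $D_i=\sum_j|M_{ij}|$. Then $\|M_i\|^2\le D_i\le N$ and $\sum_iD_i\le Nb$. Discard zero rows. Put $\gamma_l=2^{-l}N$, and choose $J\ge1$ with $\gamma_J\le1/n$.

Fix a maximizing partition $\mathcal P(\varepsilon)$ and write $\psi_i=\psi_i(\mathcal P(\varepsilon))$. Given $\varepsilon$, assign independent uniform strings in $\{0,1\}^{2J}$ to its blocks. Let $z_j$ be the string of the block containing $j$, and let $z_j^t$ be its first $t$ bits. The state $\omega=(\varepsilon,z_1,\dots,z_N)$ lies in a finite set.

For $u\in\{0,1\}^t$, define $x_u\in\{0,1\}^N$ by $x_{uj}=\mathbb 1\{z_j^t=u\}$. Depths $t$ always range over $1,\dots,2J$.

For a law $\nu$ of $\omega$, let $\nu_{jt}$ be the law of $z_j^t$, and define
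$$\mathcal H(\nu)=\sum_{j,t}\frac{H(\nu_{jt})}{2t^3}\in[0,N].$$
Call $\nu$ *$\gamma$-stable* if
$$\sum_{j,t}\frac{\mathrm{KL}(\nu'_{jt}\|\nu_{jt})}{2t^3}\le\gamma\,\mathrm{KL}(\nu'\|\nu)\qquad\text{for all }\nu'\ll\nu .$$
By data processing, every law is $N$-stable.

**Lemma B.2.** Let $\omega$ have law $\pi$, and let $\gamma>0$. There is a finite-valued variable $Z$, jointly distributed with $\omega$, such that every conditional law $\pi_Z$ is $\gamma$-stable and
$$\gamma I(\omega;Z)\le\mathcal H(\pi)-\mathbb E\mathcal H(\pi_Z).$$

*Proof.* Put $\Phi=\mathcal H-\gamma H$, and minimize $\mathbb E\Phi(\pi_Z)$ over finite mixtures with mean $\pi$. The minimum exists because the convex hull of the graph of $\Phi$ is compact. Comparison with the trivial mixture gives the stated inequality.

Let $\nu$ be a component of positive weight and let $\nu'\ll\nu$. For small $h>0$, write $\nu=h\nu'+(1-h)\nu^h$. Minimality gives
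$$h\Phi(\nu')+(1-h)\Phi(\nu^h)\ge\Phi(\nu).$$
Also,
$$H(\nu)-hH(\nu')-(1-h)H(\nu^h)=h\,\mathrm{KL}(\nu'\|\nu)+O(h^2),$$
and the same expansion holds for each marginal. Dividing by $h$ and letting $h\to0$ proves stability. ∎

**Lemma B.3.** Let $\nu$ be $\gamma$-stable, and take expectations under $\nu$. Fix $t$ and $a\in\mathbb R^N$, and put $\beta=2t^3\gamma$. For $u\in\{0,1\}^t$, let
$$f_u=\langle a,x_u-\mathbb Ex_u\rangle,\qquad y_u=\sum_ja_j^2x_{uj},\qquad \bar y_u=\mathbb Ey_u .$$

(a) For every $u$, $\mathbb Ef_u^2\le\beta\bar y_u$.

(b) For every $U=U(\omega)\in\{0,1\}^t$,
$$\mathbb Ef_U^2\le C\beta t\,(\mathbb Ey_U+\mathbb E\bar y_U+2^{-t}\|a\|^2).$$

*Proof.* For functions $g_j$ of $z_j^t$, the Gibbs variational principle and stability give
$$\mathbb E_{\nu'}\sum_jg_j\le\sum_j\log\mathbb Ee^{g_j}+\beta\,\mathrm{KL}(\nu'\|\nu).$$
Optimizing over $\nu'$ yields
$$\log\mathbb E\exp\Big(\beta^{-1}\sum_jg_j\Big)\le\beta^{-1}\sum_j\log\mathbb Ee^{g_j}. \tag{4}$$
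Part (a) follows by taking $g_j=\lambda a_jx_{uj}$ and comparing second-order terms at $\lambda=0$.

For (b), assume $a\ne0$. Put $Y_j=\lambda a_jx_{uj}$ and $g_j=Y_j-Y_j^2-\mathbb EY_j-\mathbb EY_j^2$. Since $e^{y-y^2}\le1+y+y^2$ for all real $y$, we have $\mathbb Ee^{g_j}\le1$. With $V_u=y_u+\bar y_u$, inequality (4) becomes
$$\mathbb E\exp\{(\lambda f_u-\lambda^2V_u)/\beta\}\le1\qquad(\lambda\in\mathbb R).$$
Let $v=2^{-t}\|a\|^2$ and average over $\lambda\sim N(0,\beta/(2v))$. This gives
$$\mathbb E\Big[\Big(\frac v{V_u+v}\Big)^{1/2}\exp\frac{f_u^2}{4\beta(V_u+v)}\Big]\le1 .$$
Since $V_u+v\le3\|a\|^2$, the variable $R=\max_uf_u^2/\{4\beta(V_u+v)\}$ satisfies $\mathbb Ee^R\le2^t(3\cdot2^t)^{1/2}\le8^t$. Hence $\mathbb E(R-3t)_+\le8^te^{-3t}\le2^{-t}$. Now take expectations in
$$f_U^2\le12\beta t(V_U+v)+12\beta\|a\|^2(R-3t)_+ .\qquad∎$$

### B.3 Construction of the Filtration

Let $v_1,\dots,v_N$ be an orthonormal eigenbasis of $M^\top M$, with eigenvalues $\lambda_k$. By (3), $\sum_k\lambda_k\le Nb$.

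For each $l$ and $t$, let $P^+_{lt}$, $P^0_{lt}$ and $P^-_{lt}$ project onto the eigenvectors whose eigenvalues lie, respectively, above, inside and below the interval
$$[\,8^{-t}\gamma_lb,\ 8^t\gamma_lb\,].$$

**Lemma B.4.** There is a filtration $\mathcal F_0\subset\dots\subset\mathcal F_J$, generated by finite-valued variables and with $\mathcal F_0$ trivial, such that:

(a) every conditional law of $\omega$ given $\mathcal F_l$ is $\gamma_l$-stable;

(b) if $u\in\{0,1\}^t$ and $\lambda_k>8^t\gamma_lb$, then $\lfloor\langle v_k,x_u\rangle/\zeta_{kl}\rfloor$ is $\mathcal F_l$-measurable, where $\zeta_{kl}=\gamma_l(b/\lambda_k)^{1/2}$;

(c) $\sum_{l=1}^J\gamma_lI(\omega;\mathcal F_l)\le CN$.

*Proof.* At $l=0$, property (a) is automatic and (b) is vacuous. At step $l\ge1$, first reveal the integers in (b). Then apply Lemma B.2 with $\gamma_l$ on each resulting atom, and reveal $Z$. This gives (a) and (b).

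Because $\mathcal H$ is concave, its expected value under the conditional law never increases. The information costs of the variables $Z$, weighted by $\gamma_l$, therefore telescope to at most $N$.

Consider one integer in (b), and put $\chi=\lambda_k/(\gamma_lb)>8^t$. By Lemma B.3(a), the variance of $\langle v_k,x_u\rangle/\zeta_{kl}$ given $\mathcal F_{l-1}$ is at most $4t^3\chi$. An integer variable with variance $V$ has entropy at most $\frac12\log\{2\pi e(V+1/12)\}$. The conditional entropy of our integer is thus at most $C\log\chi\le C\chi^{1/3}$, and its weighted cost is at most $C(\lambda_k/b)\chi^{-2/3}$.

Since $\chi$ doubles with $l$, these costs sum over $l$ to at most $C4^{-t}\lambda_k/b$. Summing over the $2^t$ strings $u$, then over $k$ and $t$, gives at most $CN$.

Writing $I_l=I(\omega;\mathcal F_l)$, we have shown $\sum_l\gamma_l(I_l-I_{l-1})\le CN$. Since $\sum_{k\ge l}\gamma_k\le2\gamma_l$, part (c) follows. ∎

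### B.4 Control of the Conditional Variances

**Lemma B.5.** We have
$$\sum_{l=0}^J\gamma_l^{-1}\sum_i\mathbb E\,\mathrm{var}(\psi_i\mid\mathcal F_l)\le CNb.$$

*Proof.* Write $\mathbb E_l$ for conditional expectation given $\mathcal F_l$, and let $\mathbb E_l$ be the identity for $l>J$. At level $l$, a prime denotes a quantity computed from a copy $\omega'$ of $\omega$, drawn independently given $\mathcal F_l$. Then
$$\mathbb E\,\mathrm{var}(\psi_i\mid\mathcal F_l)=\mathbb E(\psi_i-\psi_i')_+^2.$$

**Step 1: reduction to side branches.** Since $0\le\psi_i\le D_i$, the levels with $\gamma_l\ge D_i$ contribute at most $2D_i$ for row $i$. Suppose now that $\gamma_l<D_i$, and put
$$r=r_{il}=\lceil2\log_2(D_i/\gamma_l)\rceil\le2J.$$

Choose a block $B_i$ with the largest sum in row $i$, as a function of $\varepsilon$ alone. Let $u^*$ be the first $r$ bits of its string. Let $U_{it}$ be the first $t$ bits of its string, with bit $t$ reversed. Note that $U_{it}$ does not depend on $l$.

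Columns in $B_i$ do not have prefix $U_{it}$, and all other blocks have independent strings. Hence
$$\mathbb E\,x_{U_{it},j}\le2^{-t}\qquad\text{for every }j. \tag{5}$$

Call $S_B=\sum_{j\in B}|M_{ij}|$ the mass of a block. Let $O$ be the total mass of the blocks other than $B_i$ that have prefix $u^*$. Then $\mathbb EO^2\le D_i\mathbb EO\le2^{-r}D_i^2\le\gamma_l^2$. If $\psi_i>0$, then
$$\psi_i\le\langle M_i,x_{u^*}\rangle+O.$$

Let $K$ be the sum of $S_BS_{\tilde B}$ over ordered pairs of distinct blocks that share their first $r$ bits. Then $\mathbb EK\le2^{-r}D_i^2\le\gamma_l^2$. Suppose that the blocks with a given prefix $u\in\{0,1\}^r$ have total mass $S$ and largest mass $S_{\max}$. Summing over these blocks,
$$(S-S_{\max})^2\le\sum_BS_B(S-S_B)\le K.$$
Thus $\langle M_i,x_u\rangle\le\psi_i+\sqrt K$ for every $u\in\{0,1\}^r$, including unoccupied ones. Applying this to the copy $\omega'$ at $u=u^*$ gives
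$$(\psi_i-\psi_i')_+\le|\langle M_i,x_{u^*}-x'_{u^*}\rangle|+O+\sqrt{K'} .$$

Every string begins with exactly one of $u^*,U_{i1},\dots,U_{ir}$. Therefore
$$\langle M_i,x_{u^*}-x'_{u^*}\rangle=-\sum_{t\le r}\Delta_{ilt},\qquad\Delta_{ilt}=\langle M_i,x_{U_{it}}-x'_{U_{it}}\rangle .$$
By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{var}(\psi_i\mid\mathcal F_l)\le5\sum_{t\le r}t^2\,\mathbb E\Delta_{ilt}^2+6\gamma_l^2 .$$
After division by $\gamma_l$ and summation over $l$, the last term contributes at most $12D_i$.

Put $\mathcal L_{it}=\{l:\gamma_l<D_i,\ r_{il}\ge t\}$. It remains to prove, for each $t$, that
$$\sum_i\sum_{l\in\mathcal L_{it}}\gamma_l^{-1}\mathbb E\Delta_{ilt}^2\le Ct^72^{-t/12}Nb. \tag{6}$$

**Step 2: a bound for one level.** Fix $i$ and $t$, and write $U=U_{it}$. For a deterministic vector $a$, let $y=(y_u)_{u\in\{0,1\}^t}$ be as in Lemma B.3. Conditionally on $\mathcal F_l$, apply part (b) of that lemma to $\omega$ and part (a) to $\omega'$. Since $\mathbb Ey_U\le2^{-t}\|a\|^2$ by (5), we obtain
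$$\gamma_l^{-1}\mathbb E\langle a,x_U-x_U'\rangle^2\le Ct^4\big\{3\cdot2^{-t}\|a\|^2+\mathbb E(\mathbb E_ly-y)_U\big\}. \tag{7}$$
Applying Lemma B.3(a) to the vector $(a_j^2)_j$ and summing over $u$ also gives, for every $k\ge0$,
$$\mathbb E\|y-\mathbb E_ky\|^2\le2t^3\gamma_k\sum_ja_j^4 . \tag{8}$$

Take $a=M_i$. The expectation on the right of (7) is then at most $(2t^3\gamma_lD_i)^{1/2}$. For $l\in\mathcal L_{it}$, we have $\gamma_l\le2^{-(t-1)/2}D_i$. Hence
$$\gamma_l^{-1}\mathbb E\Delta_{ilt}^2\le Ct^62^{-t/4}D_i\qquad(l\in\mathcal L_{it}). \tag{9}$$

**Step 3: levels that carry a large part of the row.** Put $a^{(l)}=P^0_{lt}M_i$ and $\kappa_l=\|a^{(l)}\|^2$. Each eigenvalue lies in the middle range for at most $6t+1$ levels, so
$$\sum_l\kappa_l\le7tD_i. \tag{10}$$
At most $7t2^{t/6}$ levels therefore have $\kappa_l>2^{-t/6}D_i$. By (9), they contribute at most $Ct^72^{-t/12}D_i$ to (6).

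Let $\mathcal S$ be the deterministic set of the remaining levels in $\mathcal L_{it}$. For these levels, we split $M_i=P^+_{lt}M_i+a^{(l)}+P^-_{lt}M_i$ and bound the three resulting terms separately.

**Step 4: the upper and lower ranges.** Here we bound the square at $U_{it}$ by the sum of squares over all $u\in\{0,1\}^t$, and sum over all rows and levels. By Lemma B.4(b),
$$\sum_{l,u}\gamma_l^{-1}\|MP^+_{lt}(x_u-x_u')\|^2\le2^t\sum_k\ \sum_{l:\,\gamma_lb<8^{-t}\lambda_k}\gamma_lb\le2\cdot4^{-t}Nb .$$
For the lower range, $\sum_u\|x_u\|^2=N$ gives
$$\sum_{l,u}\gamma_l^{-1}\mathbb E\|MP^-_{lt}(x_u-x'_u)\|^2\le4\,\mathbb E\sum_{u,k}\langle v_k,x_u\rangle^2\sum_{l:\,\lambda_k<8^{-t}\gamma_lb}\frac{\lambda_k}{\gamma_l}\le8^{1-t}Nb .$$

**Step 5: the middle range.** Let $e_j$ be the $j$th coordinate vector. By (3),
$$8^{-t}\gamma_lb\,\|P^0_{lt}e_j\|^2\le\|Me_j\|^2\le b.$$
Since $a^{(l)}_j=\langle a^{(l)},P^0_{lt}e_j\rangle$, it follows that
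$$(a_j^{(l)})^2\le8^t\kappa_l/\gamma_l,\qquad\sum_j(a_j^{(l)})^4\le8^t\kappa_l^2/\gamma_l .$$

Let $y^{(l)}$ be the vector $y$ associated with $a^{(l)}$. Its entries are nonnegative and sum to $\kappa_l$, so $\|y^{(l)}\|\le\kappa_l$. Combining this with (8), for $k\ge1$,
$$\mathbb E\|(\mathbb E_{l+k}-\mathbb E_{l+k-1})y^{(l)}\|^2\le\kappa_l^2\min\{1,\ 4t^38^t2^{-k}\}.$$
For fixed $k$, these martingale differences are orthogonal as $l$ varies. For fixed $l$, their sum over $k$ is $y^{(l)}-\mathbb E_ly^{(l)}$. The triangle inequality over $k$ gives
$$\mathbb E\Big\|\sum_{l\in\mathcal S}(y^{(l)}-\mathbb E_ly^{(l)})\Big\|\le Ct\Big(\sum_{l\in\mathcal S}\kappa_l^2\Big)^{1/2}\le Ct^{3/2}2^{-t/12}D_i . \tag{11}$$
The last inequality uses (10) and the definition of $\mathcal S$.

Now sum (7) over $l\in\mathcal S$ with $a=a^{(l)}$. The coordinate $U$ is the same at every level, so (11) bounds the sum of the last terms. Together with (10), this yields
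$$\sum_{l\in\mathcal S}\gamma_l^{-1}\mathbb E\langle a^{(l)},x_U-x'_U\rangle^2\le Ct^62^{-t/12}D_i.$$
Since $\sum_iD_i\le Nb$, Steps 3–5 prove (6). ∎

### B.5 Completion of the Proof of Lemma B.1

Pinsker's inequality and independence of the signs give
$$\mathbb E\|\mathbb E_l\varepsilon\|^2\le2\sum_iI(\varepsilon_i;\mathcal F_l)\le2I_l.$$
Put $\sigma_l^2=\sum_i\mathbb E\,\mathrm{var}(\psi_i\mid\mathcal F_l)$. Expanding $\psi$ in martingale differences and using $\mathbb E\varepsilon=0$,
$$
\begin{aligned}
\mathbb E\langle\varepsilon,\psi\rangle
&=\sum_{l=1}^J\mathbb E\langle\mathbb E_l\varepsilon,\ \mathbb E_l\psi-\mathbb E_{l-1}\psi\rangle+\mathbb E\langle\varepsilon,\psi-\mathbb E_J\psi\rangle\\
&\le\Big(2\sum_{l=1}^J\gamma_lI_l\Big)^{1/2}\Big(\sum_{l=1}^J\sigma_{l-1}^2/\gamma_l\Big)^{1/2}+\sqrt n\,\sigma_J .
\end{aligned}
$$
By Lemmas B.4(c) and B.5, the first term is at most $CN\sqrt b$. The second is at most $(Cn\gamma_JNb)^{1/2}\le C\sqrt{Nb}$. ∎

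## C Proof of Theorem 3.1 and Its Corollaries

### C.1 Weighted Labelings

**Lemma C.1.** For $M\in\{-1,0,1\}^{n\times N}$, let
$$R(\varepsilon)=\max_{q\le N}\ \max_{\tau\in[q]^N}\ \max_{c\in\{1,3\}^N}\ \sum_i\varepsilon_i\max_{a\in[q]}\sum_jc_jM_{ij}\mathbb 1\{\tau_j=a\}.$$
For $s\ge1$, we have $R\le C\sqrt{sN\|M\|_1}+n$ with probability at least $1-e^{-s}$.

*Proof.* Let $D_i=\sum_j|M_{ij}|$. Form $\widetilde M$ from three copies of $M$ and $4N$ extra columns, each equal to $(D_i/N)_i$. It has $7N$ columns, and $\|\widetilde M\|_1=7\|M\|_1$.

Given $(q,\tau,c)$, put $c_j$ copies of column $j$ in block $\tau_j$. Add $k=\lceil3N/q\rceil$ extra columns to each of the $q$ blocks, and make all unused columns singletons.

The inner maximum in $R$ is at least $-3D_i/q$, so it becomes nonnegative after adding $kD_i/N$. This shifted maximum differs by at most one from the value $\psi_i$ of our partition for $\widetilde M$. Thus
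$$R\le\max_{\mathcal P}\sum_i\varepsilon_i\psi_i(\mathcal P)+3\Big|\sum_i\varepsilon_iD_i\Big|+n.$$
Lemma B.1 and $\sum_iD_i^2\le N\|M\|_1$ give $\mathbb ER\le C\sqrt{N\|M\|_1}+n$. Reversing $\varepsilon_i$ changes $R$ by at most $6D_i$, so the bounded differences inequality completes the proof. ∎

### C.2 Doubling the Network

Keep $F$ and $G$ fixed, and extend the observed network to infinitely many nodes. Let $m_k$ be the number of edges among the first $k$ nodes. With $W=F(1-2G)$, put
$$Q_q(k)=\max_{\tau\in[q]^k}\sum_{i<j\le k}A_{ij}\mathbb 1\{\tau_i=\tau_j\},\qquad\theta_q=\sup_{f:[0,1]\to[q]}\iint W(x,y)\mathbb 1\{f(x)=f(y)\}\,dx\,dy .$$

**Lemma C.2.** For $s\ge1$, with probability at least $1-4e^{-s}$, simultaneously for all $q$,
$$\frac{Q_q(n)}{n^2}-\frac{Q_q(2n)}{(2n)^2}\le C\Big(\sqrt{\frac{\rho s}n}+\frac sn\Big).$$

*Proof.* Both optima are constant for $q\ge2n$, so consider $q\le2n$. Let $S$ contain $i$ if $\varepsilon_i=1$ and $n+i$ otherwise, and let $T=[2n]\setminus S$. By exchangeability, we may replace the first $n$ nodes by $S$. Condition on the network on $[2n]$.

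For a labeling $\tau$, let $Q_{SS}$, $Q_{ST}$ and $Q_{TT}$ be the sums of $A_{ij}\mathbb 1\{\tau_i=\tau_j\}$ over unordered pairs of the indicated type. Choose $\tau$ on $S$ to maximize $Q_{SS}$. Then choose it on $T$ to maximize $3Q_{ST}+Q_{TT}$. Put $c_j=3$ on $S$ and $c_j=1$ on $T$, and define
$$h_i=\max_{a\in[q]}\sum_jc_jA_{ij}\mathbb 1\{\tau_j=a\}.$$
For $i\in T$, the maximum is attained at $a=\tau_i$, since otherwise relabeling $i$ would increase $3Q_{ST}+Q_{TT}$. Therefore
$$\sum_{i\in T}h_i=3Q_{ST}+2Q_{TT},\qquad\sum_{i\in S}h_i\ge6Q_{SS}+Q_{ST}.$$
Since $Q_q(2n)\ge Q_{SS}+Q_{ST}+Q_{TT}$, subtraction gives
$$2\{4Q_{SS}-Q_q(2n)\}\le\sum_{i\le n}\varepsilon_ih_i+\sum_{i\le n}(-\varepsilon_i)h_{n+i}.$$

Apply Lemma C.1 to the upper and lower halves of the adjacency matrix. With probability at least $1-2e^{-s}$, the right side is at most $C\sqrt{snm_{2n}}+2n$ for all $q$. By Lemma E.1, $m_{2n}\le C(n^2\rho+ns)$ with probability at least $1-2e^{-s}$. Dividing by $8n^2$ gives the result. ∎

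### C.3 Proof of Theorem 3.1

Put
$$s=\log(15/\alpha),\qquad \mu=\mathbb Em=nd/2,\qquad \delta=\sqrt{s/d}+s/d.$$
Let $m_+$ count the positive edges. Directly from the definitions,
$$L_q=m_+-Q_q(n),\qquad\mu\phi_q=\mathbb Em_+-\tbinom n2\theta_q . \tag{12}$$

Apply Lemma C.2 with $(2^kn,s+k)$ in place of $(n,s)$, for every $k\ge0$. The failure probabilities sum to at most $7e^{-s}$. The error bounds sum to at most $C(\sqrt{\rho s/n}+s/n)$.

By Lemma E.2 and Fatou's lemma, almost surely $\liminf_kQ_q(2^kn)/(2^kn)^2\le\theta_q/2$ for all $q$. Hence, with probability at least $1-7e^{-s}$,
$$Q_q(n)\le\tbinom n2\theta_q+C\delta\mu\qquad\text{for all }q. \tag{13}$$

For fixed $q$, choose $f$ that attains $\theta_q$ within $1/n$. Apply Lemma E.1 separately to the positive and the negative edges with $f(X_i)=f(X_j)$. With probability at least $1-4e^{-s}$,
$$Q_q(n)\ge\tbinom n2\theta_q-C\delta\mu. \tag{14}$$
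The same lemma gives, with probability at least $1-4e^{-s}$,
$$|m-\mu|+|m_+-\mathbb Em_+|\le C\delta\mu. \tag{15}$$

On the events (13) and (15), identity (12) gives $m\phi_q-L_q\le C\delta\mu$ for all $q$. If (14) also holds, then for the fixed $q$,
$$|L_q-\mu\phi_q|+|L_q-m\phi_q|\le C\delta\mu. \tag{16}$$
If $s/d$ is below a small absolute constant, then $m\ge\mu/2$ by (15), and division by $m$ proves (a) and (b). Otherwise both claims are trivial for large $C$, because $\phi_q,\widehat\phi_q\in[0,1]$. ∎

### C.4 Proof of Corollaries 3.2 and 3.5

*Corollary 3.2.* On the event (15), $\widehat d\le C(d+s)$. If $d\le s$, then $\widehat r\ge1$ for large $C_0$. If $d>s$, then $\widehat r$ exceeds the error bound just proved, again for large $C_0$. This proves coverage. It also proves (2), since $L(\tau)\ge L_q$.

For the length, Lemma E.1 gives $\mathrm{pr}(\widehat d<d/2)\le2e^{-d/C}\le Cd^{-1/2}$. The length is at most one on this event, and at most $C\{\log(2/\alpha)/d\}^{1/2}$ off it. ∎

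*Corollary 3.5.* The sample follows Definition 2.1 with the step graphon of $\Gamma$, for which $\rho=2e/N^2=\bar d/N$. A function $f$ assigns a distribution over labels to each node of $\Gamma$. Since $\Gamma$ has no loops, the expected frustration is affine in each of these distributions. Point masses are therefore optimal, and $\phi_q=L_q(\Gamma)/e$.

The proposed estimator equals $eL_q/\mu$. By (16) with $\alpha=0.01$, its error is at most $Ce(d^{-1/2}+d^{-1})$, where $d=(n-1)\bar d/N$. Both claims follow. ∎

## D Proof of Theorem 3.3 and Proposition 3.4

*Theorem 3.3.* We use the second-moment argument familiar from block models (Mossel et al., 2015). Let $\eta=(4n\rho)^{-1/2}\le1/2$. Let $g$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere. Compare
$$G_0\equiv\tfrac12,\qquad G_1(x,y)=\tfrac12\{1-\eta g(x)g(y)\}.$$
Under $G_0$, we have $\theta_q=0$. Under $G_1$, labeling by $g$ attains the upper bound $\theta_q\le\iint W_+=\rho\eta/2$. By (12), the two values of $\phi_q$ are $1/2$ and $(1-\eta)/2$.

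The likelihood ratio is $\mathbb E_\varepsilon\prod_{i<j}(1+\eta\varepsilon_i\varepsilon_jA_{ij})$. Its second moment under $G_0$ is
$$\mathbb E\prod_{i<j}(1+\rho\eta^2\varepsilon_i\varepsilon_j)\le\mathbb E\exp\Big\{\frac{\rho\eta^2}2\Big(\sum_i\varepsilon_i\Big)^2\Big\}\le(1-n\rho\eta^2)^{-1/2}=\sqrt{4/3}.$$
The total variation distance is thus at most $\frac12(\sqrt{4/3}-1)^{1/2}<0.2$.

Every estimator therefore errs by at least $\eta/4$ with probability at least $0.4$ under one of the two models. An interval with coverage $3/4$ contains both parameter values with probability at least $0.3$ under $G_0$, so its expected length is at least $0.15\eta$. Finally, $\eta\ge(8d)^{-1/2}$. ∎

*Proposition 3.4.* In the first model, let $F\equiv p$ and $G\equiv0$. Then $w_n=1$ and $w_{n,2}=0$.

In the second model, call a node a hub if $X_i\le p^2$. Join each hub to every non-hub with an independent uniform sign. Leave pairs of hubs unjoined, and leave all other pairs as in the first model. The density is $(1-p^2)^2p+2p^2(1-p^2)\in[p/2,2p]$. The two networks can be coupled to agree unless a hub is sampled, which has probability at most $np^2$.

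Three given nodes form a triangle without a hub with probability $(1-p^2)^3p^3$. They form a triangle with one hub with probability $3(1-p^2)^2p^3$. Half of the latter triangles have exactly one negative edge. Hence $w_{n,2}\ge3/8$ and $w_n\le5/8$. ∎

## E Technical Lemmas and Their Proofs

Both lemmas are standard, and we include the short proofs.

**Lemma E.1.** Let $T=\sum_{i<j\le n}h(A_{ij},X_i,X_j)$, where $h$ is $\{0,1\}$-valued and symmetric in its last two arguments. For $s>0$,
$$\mathrm{pr}\big(|T-\mathbb ET|>\sqrt{2ns\,\mathbb ET}+ns\big)\le2e^{-s}.$$

*Proof.* Following Hoeffding (1963), put $k=\binom n2/\lfloor n/2\rfloor\le n$. Then $T/k$ is the average, over all maximum matchings of $[n]$, of the sum of $h$ along the matching. Each such sum is binomial with mean $\mathbb ET/k$. By Jensen's inequality, the moment generating function of $T/k$ is at most that of this binomial. Bernstein's bound gives the result. ∎

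**Lemma E.2.** For fixed $F$, $G$ and $2\le q\le\infty$, we have $\mathbb E\{Q_q(k)/k^2-\theta_q/2\}_+\to0$ as $k\to\infty$.

*Proof.* Suppose first that $q<\infty$. By Hoeffding's inequality and a union bound over $q^k$ labelings, replacing $A_{ij}$ by $W(X_i,X_j)$ changes $Q_q(k)/k^2$ by $o(1)$ in mean absolute value. Next replace $W$ by its average $W_K$ over a $K\times K$ grid. This costs at most $\|W-W_K\|_{L^1}$.

Up to $O(1/k)$, the normalized objective is now a fixed quadratic function of the proportions $p_{ca}$ of nodes in cell $c$ with label $a$. The sums $\sum_ap_{ca}$ do not depend on the labeling and converge to $1/K$. Every nonnegative array with exactly these limiting sums comes from a measurable $f$. The upper limit of the expectation in the lemma is therefore at most $2\|W-W_K\|_{L^1}$, which tends to zero as $K\to\infty$.

For $q=\infty$, merge the blocks of an optimal partition independently and uniformly into $q'$ groups. This shows that $Q_\infty(k)\le Q_{q'}(k)+k^2/q'$. Since $\theta_{q'}\le\theta_\infty$, letting $q'\to\infty$ completes the proof. ∎
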